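# An optimal Berry–Esseen bound for comparing two samples by penalized logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalized empirical likelihood estimator of the density ratio model is known to be asymptotically normal when the number $d$ of regression coefficients is fixed. We bound the error of this approximation, uniformly over all convex sets, when $d$ may grow with the total sample size $n$. For light tailed covariates with well conditioned information, and a ridge penalty of any size, the error is $O((d+\log^2 n)/\sqrt n)$. An example shows that the order $d/\sqrt n$ cannot be improved, so the condition $d=o(n^{1/2})$ is sharp. Earlier bounds over convex sets require $d=o(n^{2/5})$ even for a sample mean. The covariates need not have a density, and other convex penalties are covered.

## 1. Introduction

Let $X_{i1},\dots,X_{in_i}$, $i=1,2$, be independent random samples from distributions $G_1$ and $G_2$, and put $n=n_1+n_2$. The density ratio model states that

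$$dG_1(x)=\exp(\alpha+\beta'h(x))\,dG_2(x),\tag{1}$$

where $h$ is a known function with values in $\mathbb R^d$ and $G_2$ is unknown. It is the case–control form of logistic regression, see Prentice and Pyke (1979) and Qin and Zhang (1997).

Fokianos (2008) estimates $\theta=(\alpha,\beta')'$ by subtracting $\lambda\sum_j|\beta_j|^q$, $q>1$, from the empirical log–likelihood. His Theorem 3.2 shows that the resulting estimator is asymptotically normal if $d$ is fixed and $\lambda/\sqrt n$ converges. Penalization matters most when $n$ is not large compared with $d$, so we ask how accurate this approximation is in terms of both numbers.

Much is known about scalar summaries of the estimator. A single contrast is asymptotically normal when $d^2/n\to0$, up to logarithms, see Portnoy (1988) and He and Shao (2000). Lin et al. (2024) go further by correcting the bias. Naumov et al. (2026) obtain coverage errors of order $d/\sqrt n$ for likelihood ratio regions through a central limit theorem for balls, and Chardon et al. (2026) determine the worst case quantiles of the likelihood ratio.

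Less is known about the joint distribution, for which the usual measure is the largest error over convex sets. Consider a standardized mean of $n$ vectors of length $O(\sqrt d)$. The bound of Bentkus (2003) is then $d^{7/4}/\sqrt n$. The best bound known to us is $d^{5/4}/\sqrt n$, up to a logarithm, due to Fang and Koike (2024). The Wasserstein bounds of Zhai (2018) and Bonis (2020) lead to essentially the same range, $d=o(n^{2/5})$. For M–estimators, the leading term in Shao and Zhang (2022) is at least of order $d^2/\sqrt n$. The exponent $5/4$ arises because a displacement of size $d/\sqrt n$ is multiplied by $d^{1/4}$, the largest Gaussian perimeter of a convex set.

We remove this factor, both for the mean and for the penalized estimator. Section 2 sets out the assumptions and Section 3 gives the bounds. Section 4 shows that they are sharp. The proofs are in the appendix.

## 2. Penalized likelihood inference

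Put $z=(1,h')'$, $z_{ij}=z(X_{ij})$ and $\rho=n_1/n_2$. Profiling out $G_2$ gives

$$l(\theta)=\sum_{j=1}^{n_1}\theta'z_{1j}-\sum_{i,j}\log\{1+\rho\exp(\theta'z_{ij})\}.$$

Let $J$ be convex and differentiable and let $\lambda\ge0$. The estimator $\hat\theta^\lambda=(\hat\alpha^\lambda,\hat\beta^{\lambda\prime})'$ maximizes $l_p(\theta)=l(\theta)-\lambda J(\beta)$. It is defined arbitrarily if there is no unique maximizer.

Fix a centering point $\theta_*$ and a positive semidefinite $d\times d$ matrix $D$, which represents the curvature of the penalty. Define

$$W=n^{-1/2}\nabla l_p(\theta_*),\qquad m=\mathrm EW,\qquad V=\mathrm{Var}\,W,$$

$$S=-n^{-1}\mathrm E\nabla^2l(\theta_*),\qquad H=S+\mathrm{diag}(0,D).$$

Let $\gamma_*$ be the law of the last $d$ coordinates of $\mathcal N(H^{-1}m,H^{-1}VH^{-1})$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The measure $G_1\wedge G_2$ has as its density the minimum of the two densities. Assume that, for some $K\ge1$,

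- **(A)** $1/K\le\rho\le K$, $|m|\le K$, and $\int zz'\,dG_i\preceq KI$ for $i=1,2$;
- **(B)** $S\succeq I/K$ and $\int zz'\,d(G_1\wedge G_2)\succeq I/K$.

Model (1) is not required. If it holds and $\theta_*$ is the true value $\theta_0$, the two matrices in (B) are comparable, so (B) is a quantitative form of nonsingular information. All quantities other than $K$ may depend on $n$. The letters $c,C$ denote positive constants that depend only on $K$, unless stated otherwise.

## 3. Main results

For two laws or random vectors in $\mathbb R^d$, let $\Delta_c$ be the largest difference between the probabilities of a convex Borel set, and let $\Delta_{TV}$ be the total variation distance. For a closed convex set $B$, let $B^t$ be its closed $t$–neighborhood and $B^{-t}$ the set of points whose closed $t$–ball lies in $B$. Both sets are convex. We recall the following fact.

**Lemma 3.1** (Ball (1993), Bentkus (2003)) *If $\gamma$ is a normal law on $\mathbb R^d$ with covariance $\succeq I$, then $\gamma(B^t\setminus B^{-t})\le Cd^{1/4}t$, with $C$ absolute.*

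The error will be expressed through

$$\epsilon_n=\inf_{R\ge1}\left\{\frac{R\,(\sqrt d+d^{1/4}\sqrt{\log n})}{\sqrt n}+\frac n{R^2}\int_{|z|>R}|z|^2\,d(G_1+G_2)\right\}$$

and through the nonlinear part of the gradient of the penalty,

$$\delta(v)=\lambda n^{-1/2}\{\nabla J(\beta_*+v/\sqrt n)-\nabla J(\beta_*)\}-Dv .$$

**Theorem 3.1** *Under (A) and (B) there are constants $C_0,C$, depending only on $K$, such that*

$$\Delta_c\big(\sqrt n(\hat\beta^\lambda-\beta_*),\gamma_*\big)\le C(\epsilon_n+d^{1/4}\omega),\qquad \omega=\sup_{|v|\le C_0\sqrt{d+\log n}}|\delta(v)|.$$

Call $z$ *light tailed* if $G_i\{|z|^2>K(d+t)\}\le e^{-t}$ for all $t\ge0$ and $i=1,2$. With a suitable $K$, this covers sub–Gaussian vectors and all vectors of length $O(\sqrt d)$. The choice $R^2=K(d+3\log n)$ then gives

$$\epsilon_n\le C(d+\log^2n)/\sqrt n.\tag{2}$$

For the ridge penalty we may take $D=2\lambda I/n$, so that $\omega=0$.

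**Corollary 3.1** *Let $J(\beta)=|\beta|^2$, let $\lambda\ge0$ be arbitrary, and let $\theta_*$ maximize $\mathrm El_p$. Suppose that (A) and (B) hold and that $z$ is light tailed. If $\Sigma_\lambda$ is the $\beta$–block of $H^{-1}VH^{-1}$, then*

$$\Delta_c\big(\sqrt n(\hat\beta^\lambda-\beta_*),\mathcal N(0,\Sigma_\lambda)\big)\le C\,\frac{d+\log^2n}{\sqrt n}.$$

When $G_1=G_2$ we have $\theta_*=0$ for every $\lambda$. The corollary then controls the size of every test with a fixed convex acceptance region, including quadratic tests, maximum tests and their intersections.

Next we return to the setting of Fokianos (2008), with $b=(0,\nabla J(\beta_0)')'$.

**Corollary 3.2** *Let (1) hold, $J(\beta)=\sum_j|\beta_j|^q$ with $q>1$, $\theta_*=\theta_0$ and $D=0$. Assume (A), (B) and $|b|\le K$. Then $\gamma_*$ is the $\beta$–marginal of $\mathcal N(-\lambda n^{-1/2}S^{-1}b,\ S^{-1}VS^{-1})$, and, with $C$ depending also on $q$,*

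$$\Delta_c\big(\sqrt n(\hat\beta^\lambda-\beta_0),\gamma_*\big)\le C\left\{\epsilon_n+\lambda n^{-\min(q,2)/2}d^{1/4}\sqrt{d+\log n}\right\}.$$

To see this, we may assume $d+\log n\le n$, since otherwise $\epsilon_n\ge1$. If $q\ge2$, the coordinates of $\beta_0$ are bounded and $|\delta(v)|\le C\lambda|v|/n$ on the relevant ball. If $q<2$, Hölder's inequality gives $|\delta(v)|\le C\lambda n^{-q/2}d^{1-q/2}|v|^{q-1}$.

For $q\ge2$ and $\lambda=O(\sqrt n)$, the second term is absorbed by the right side of (2). If the model is fixed and $h$ has a finite moment of order greater than two, the bound tends to zero for every $q>1$ and $\lambda=O(\sqrt n)$. This recovers the limit law of $\hat\beta^\lambda$ in Fokianos (2008, Theorem 3.2).

**Remark 3.1** The intercept is a normalizing constant and is left out. When $\beta_0=0$, the joint normal limit of $(\hat\alpha^\lambda,\hat\beta^\lambda)$ lies on a hyperplane, so $\Delta_c$ is not a suitable distance for the pair.

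Theorem 3.1 rests on two lemmas, in which all constants are absolute. The first says that a very small amount of noise makes a sum with random signs nearly normal in total variation.

**Lemma 3.2** *Let $a_j\in\mathbb R^d$ be finitely many independent random vectors with $|a_j|^2\le\kappa$, $\mathrm P(a_j=0)\ge1/2$ and $\sum_j\mathrm Ea_ja_j'=I$. Let $\varepsilon_j$ be fair signs and $Z$ a standard normal vector, all independent and independent of $(a_j)$. If $d\kappa\le c$, there is $s\in(0,1/2]$ with $s\le C\kappa\log(1/\kappa)$ such that*

$$\mathrm E\,\Delta_{TV}\Big(\mathcal L\big(\textstyle\sum_j\varepsilon_ja_j+\sqrt sZ\ \big|\ (a_j)\big),\ \mathcal N(0,I)\Big)\le C\sqrt{d\kappa}.$$

The second lemma removes the noise. Its leading cost involves the size $\sqrt s$ of one coordinate of the noise, rather than the length $\sqrt{ds}$.

**Lemma 3.3** *Let $\mathcal F$ be a $\sigma$–field, $U$ a random vector in $\mathbb R^d$, and $Z$ a standard normal vector independent of both. Let $\Psi:\mathbb R^d\to\mathbb R^d$ be an $\mathcal F$–measurable $C^1$ map such that $\|\nabla\Psi\|\le2$ and $\nabla\Psi$ is $d^{-1/2}$–Lipschitz in operator norm. Let $\gamma$ be normal with covariance $\succeq I$, and let $0<s\le1/2$. If*

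$$\mathrm E\,\Delta_{TV}\big(\mathcal L(U+\sqrt sZ\mid\mathcal F),\mathcal N(0,I)\big)\le\tau\quad\text{and}\quad\Delta_{TV}(\Psi(Z),\gamma)\le\tau,$$

*then $\Delta_c(\Psi(U),\gamma)\le C(\tau+d^{1/4}\sqrt s+d^{3/4}s)$.*

Fisher information has long been used in central limit theorems, see Johnson and Barron (2004) and Bonis (2020). Extracting a Bernoulli component from a sum is also classical, see McDonald (1979). The new steps are the differential inequality (6) and the exchange of two noise vectors in (7). They also improve the central limit theorem itself.

**Theorem 3.2** *Let $Y_1,\dots,Y_n$ be independent and identically distributed in $\mathbb R^d$, with mean zero, identity covariance and $|Y_j|\le R$. Then, with $C$ absolute,*

$$\Delta_c\Big(n^{-1/2}\sum_jY_j,\ \mathcal N(0,I)\Big)\le\frac{CR\,(\sqrt d+d^{1/4}\sqrt{\log n})}{\sqrt n}.$$

## 4. An example

Let $G_1=G_2$ put mass $1/2$ on the point $0$ and mass $1/(2d)$ on each of $1,\dots,d$. Take $h_k(x)=\sqrt d\,1\{x=k\}$, $n_2=2n_1$, $\lambda=0$ and $\theta_*=0$. Then $|z|^2\le d+1$ and

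$$\int(\alpha+\beta'h)^2dG_1=\tfrac12\alpha^2+\tfrac12\big|\beta+\alpha d^{-1/2}(1,\dots,1)'\big|^2.$$

Hence Corollary 3.1 applies with an absolute $K$.

**Theorem 4.1** *There are absolute constants $c,d_0>0$ such that in this example, for $d_0\le d\le n^{3/4}$ and every centered normal law $\gamma$,*

$$\Delta_c(\sqrt n\,\hat\beta^\lambda,\gamma)\ge c\min(1,d/\sqrt n).$$

Thus the condition $d^2/n\to0$ cannot be relaxed, even when the two distributions are equal. For large $n$ and $\log^2n\le d\le\sqrt n$, the worst case error in Corollary 3.1 has exact order $d/\sqrt n$.

## 5. Conclusions

The normal approximation to the ridge estimator holds over all convex sets when $d=o(\sqrt n)$. In the worst case, this condition is already needed for a single contrast. The same range holds for $q\ge2$ when $\lambda=O(\sqrt n)$.

We do not claim that the logarithmic term, or the additional term for $1<q<2$, is sharp. The bounds use the population covariance and a deterministic $\lambda$. Studentization and data driven tuning are not treated.

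## Appendix

We use two standard inequalities. The first is the matrix Bernstein inequality (Tropp (2012)). If $Q_j$ are independent centered symmetric matrices of order at most $d+1$, with $\|Q_j\|\le C\kappa$ and $\sum_j\mathrm EQ_j^2\preceq C\kappa I$, then

$$\mathrm P\big(\|\textstyle\sum_jQ_j\|>t\big)\le4d\exp(-ct^2/\kappa),\qquad0<t\le1.\tag{3}$$

For fixed $t$ and $d\kappa\le1$, the right side is $O(\kappa^4)$.

The second is Talagrand's inequality, see Bousquet (2002). Suppose that a sum of independent centered vectors in $\mathbb R^{d+1}$ has covariance $\preceq CI$ and summands of length at most $C\sqrt\kappa$. Then its length is at most $C(\sqrt{d+t}+t\sqrt\kappa)$ with probability at least $1-e^{-t}$.

### Proof of Lemma 3.2

For $\kappa\le s\le1$, let $\mu$ be the conditional density of $\sum_j\varepsilon_ja_j+\sqrt sZ$, and let $\mu_j$ be the same density with the $j$th term omitted. These are finite normal mixtures, which justifies the integrations by parts below. Put $\vartheta=1/(1+s)$ and

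$$u=\nabla\log\mu+\vartheta x,\qquad T=\nabla^2\log\mu+\vartheta I,\qquad\mathcal I(s)=\mathrm E\int|u|^2\mu.$$

Define $T_j$ in the same way from $\mu_j$.

The Fisher information $\mathcal J=\int|\nabla\log\mu|^2\mu$ satisfies $\mathcal J\le d/s$ and $d\mathcal J/ds=-\int\|\nabla^2\log\mu\|_F^2\,\mu$, see McKean (1966) and Villani (2000). Integration by parts gives $\mathcal I=\mathrm E\mathcal J-\vartheta d$ and

$$\mathrm E\int\|T\|_F^2\,\mu=-\frac{d\mathcal I}{ds}-2\vartheta\mathcal I\le-\frac{d\mathcal I}{ds}.\tag{4}$$

Fix $x$ and put $\varphi_j(t)=\mu_j(x+ta_j)$, so that $\mu(x)=\{\varphi_j(1)+\varphi_j(-1)\}/2$. Differentiating the normal kernel gives

$$x\mu+s\nabla\mu=\tfrac12\sum_ja_j\{\varphi_j(-1)-\varphi_j(1)\}.$$

Let $\hat\Gamma=\sum_ja_ja_j'$ and add $\hat\Gamma\nabla\mu=\frac12\sum_ja_j\{\dot\varphi_j(1)+\dot\varphi_j(-1)\}$ to both sides. After rearranging,

$$(sI+\hat\Gamma)u=\sum_ja_j\frac{r_j}\mu+\vartheta(\hat\Gamma-I)x,\qquad r_j=\frac12\int_{-1}^1t\,\ddot\varphi_j(t)\,dt.\tag{5}$$

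The function $\varphi_j(t)\exp\{t^2|a_j|^2/(2s)\}$ is a positive combination of exponentials in $t$, hence convex. Since $s\ge\kappa$, it follows that $\varphi_j(t)\le2\sqrt e\,\mu(x)$ for $|t|\le1$. Write $\partial_j=a_j'\nabla$. The Cauchy–Schwarz inequality and a translation of $x$ give

$$\int\frac{r_j^2}\mu\le C\int\frac{(\partial_j^2\mu_j)^2}{\mu_j}.$$

With $f=\log\mu_j$ we have $\partial_j^2\mu_j/\mu_j=\partial_j^2f+(\partial_jf)^2$. Moreover,

$$\int(\partial_jf)^4\mu_j=-3\int(\partial_jf)^2(\partial_j^2f)\,\mu_j,$$

so that $\int(\partial_jf)^4\mu_j\le9\int(\partial_j^2f)^2\mu_j$. Since $\partial_j^2f=a_j'T_ja_j-\vartheta|a_j|^2$, we obtain

$$\int\frac{r_j^2}\mu\le C\kappa\Big(|a_j|^2+\int|T_ja_j|^2\mu_j\Big).$$

Now $a_j$ is independent of $\mu_j$, and $\mu=\mu_j$ on the event $\{a_j=0\}$, which has probability at least $1/2$. Therefore $\mathrm E\int T_j^2\mu_j\preceq2\,\mathrm E\int T^2\mu$. Using $\sum_j\mathrm Ea_ja_j'=I$, we conclude that

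$$\mathrm E\sum_j\int\frac{r_j^2}\mu\le Cd\kappa+C\kappa\,\mathrm E\int\|T\|_F^2\,\mu.$$

On the event $\|\hat\Gamma-I\|\le1/2$, identity (5) gives

$$\int|u|^2\mu\le C\sum_j\int\frac{r_j^2}\mu+C\|\hat\Gamma-I\|_F^2.$$

Also, $\mathrm E\|\hat\Gamma-I\|_F^2\le\sum_j\mathrm E|a_j|^4\le d\kappa$.

By (3), the complementary event has probability $O(\kappa^4)$. We always have $\int|u|^2\mu\le2d/\kappa+2d+2\,\mathrm{tr}\,\hat\Gamma$, and this bound has $L^2$ norm at most $Cd/\kappa$. So the complement contributes at most $Cd\kappa$ to $\mathcal I$. Together with (4), this yields

$$\mathcal I(s)\le C_1d\kappa-C_1\kappa\,\frac{d\mathcal I}{ds},\qquad\kappa\le s\le1.\tag{6}$$

Hence $\mathcal I(s)\le C_1d\kappa+(d/\kappa)\exp\{-(s-\kappa)/(C_1\kappa)\}$. At $s=\kappa+2C_1\kappa\log(1/\kappa)$, this is at most $Cd\kappa$.

By the Gaussian logarithmic Sobolev inequality, the Kullback–Leibler divergence of $\mu$ from $\mathcal N(0,(1+s)I)$ is at most $\int|u|^2\mu$. Pinsker's inequality then bounds the expected total variation by $C\sqrt{d\kappa}$. Finally, $\mathcal N(0,(1+s)I)$ is within $s\sqrt d\le C\sqrt{d\kappa}$ of $\mathcal N(0,I)$. ∎

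### Proof of Lemma 3.3

By Lemma 3.1 it suffices to consider a nonempty closed convex set $B$. Put

$$a=\sqrt s+s\sqrt d,\qquad\eta=\tau+d^{1/4}a,\qquad r=\sqrt d+\sqrt{2\log(1/s)}.$$

Then $\mathrm P(|Z|>r)\le s$, and both $sr$ and $sr^2/\sqrt d$ are at most $Ca$.

Take further independent standard normal vectors $Z_1,Z_2$, and set

$$Y=U+\sqrt s(Z_1+Z_2),\qquad\tilde Y=Z+\sqrt sZ_2.$$

Given $\mathcal F$, the laws of $(Y,Z_2)$ and $(\tilde Y,Z_2)$ are on average within $\tau$ in total variation. Consequently, both $\Psi(Y)$ and $\Psi(\tilde Y)$ are within $2\tau+s\sqrt d\le C\eta$ of $\gamma$.

*Upper bound.* Suppose that $\Psi(U)\in B$ and $\Psi(Y)\notin B$. Let $e$ be the unit vector pointing to $\Psi(Y)$ from its projection on $B$, and put $w=\nabla\Psi(Y)'e$. Convexity and Taylor's formula at $Y$ give

$$0<\mathrm{dist}(\Psi(Y),B)\le e'\{\Psi(Y)-\Psi(U)\}\le\sum_{k=1}^2\big(\sqrt s\,w'Z_k+s|Z_k|^2/\sqrt d\big).\tag{7}$$

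Given $\mathcal F$, the vector $w$ is a function of $Y$, and $(Y,Z_1)$ has the same law as $(Y,Z_2)$. Hence the event under consideration has probability at most

$$2\,\mathrm P\big\{0<\mathrm{dist}(\Psi(Y),B)\le2\sqrt s\,w'Z_2+2s|Z_2|^2/\sqrt d\big\}.$$

In this expression replace $Y$ by $\tilde Y$, also inside $w$, at a cost of $2\tau$.

Given $(\mathcal F,\tilde Y)$, the vector $Z_2$ is normal with mean $\sqrt s\tilde Y/(1+s)$ and covariance $I/(1+s)$. Thus $w'Z_2\le2\sqrt s|\tilde Y|+2|g|$, where $g$ is standard normal and independent of $(\mathcal F,\tilde Y)$. Outside an event of probability $2s$ we have $|\tilde Y|\le2r$ and $|Z_2|\le r$, and then the threshold is at most $Ca(1+|g|)$. Condition on $g$, replace the law of $\Psi(\tilde Y)$ by $\gamma$, and apply Lemma 3.1. The resulting probability is at most $C\eta$, so

$$\mathrm P(\Psi(U)\in B)\le\gamma(B)+C\eta.\tag{8}$$

*Lower bound.* Let $t=sr^2/\sqrt d$. When $\Psi(U)\notin B$, define $e$ and $w$ as before, with $U$ in place of $Y$. Write $-w'(Z_1+Z_2)=\sqrt2|w|g$, where $g$ is now standard normal and independent of $(\mathcal F,U)$. If also $\Psi(Y)\in B^{-t}$ and $|Z_1+Z_2|^2\le2r^2$, Taylor's formula at $U$ gives

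$$\mathrm{dist}(\Psi(U),B)+t\le e'\{\Psi(U)-\Psi(Y)\}\le\sqrt{2s}\,|w|g+t.$$

Therefore

$$\gamma(B)-C\eta\le\mathrm P(\Psi(Y)\in B^{-t})\le\mathrm P(\Psi(U)\in B)+\mathrm P\{0<\mathrm{dist}(\Psi(U),B)\le3\sqrt sg\}+s.$$

Put $x=\gamma(B)-\mathrm P(\Psi(U)\in B)$. Given $g$, the last probability is zero if $g\le0$. If $g>0$, it is at most $x+C\eta(1+g)$, by (8) applied to $B^{3\sqrt sg}$ and Lemma 3.1. Thus $x\le x/2+C\eta$, which completes the proof. ∎

### Proof of Theorem 3.1

Suppose first that $|z|\le R$, and put $\kappa=R^2/n$. We may assume that $\omega\le1$ and that $\kappa(d+\log n)$ is below a sufficiently small constant, since otherwise the bound is trivial.

*Step 1: random signs.* By (B), the mass $\pi$ of $G_1\wedge G_2$ is at least $1/K$. Generate two preliminary samples $X^\circ_{ij}$ from $G_1$ and $G_2$ so that each observation is independently marked with probability $\pi/2$, and a marked observation has law $(G_1\wedge G_2)/\pi$.

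For $j\le n_1\wedge n_2$, call the pair $(X^\circ_{1j},X^\circ_{2j})$ active if both members are marked. Exchange the members of an active pair when an independent fair sign $\varepsilon_j$ equals $-1$. This preserves the joint law, so we take the result as our data. Let $\mathcal F$ be generated by the preliminary samples and their marks. The unordered pooled sample is $\mathcal F$–measurable.

Put $a_j^\circ=\{h(X^\circ_{1j})-h(X^\circ_{2j})\}/(2\sqrt n)$ for an active pair, and $a_j^\circ=0$ otherwise. The matrix $\Gamma=\sum_j\mathrm Ea_j^\circ a_j^{\circ\prime}$ satisfies

$$v'\Gamma v=\frac{(n_1\wedge n_2)\pi}{8n}\,\min_\alpha\int(\alpha+v'h)^2\,d(G_1\wedge G_2).$$

Hence $cI\preceq\Gamma\preceq CI$. The vectors $a_j=\Gamma^{-1/2}a_j^\circ$ satisfy the conditions of Lemma 3.2, with $C\kappa$ in place of $\kappa$.

Define $U=\sum_j\varepsilon_ja_j$ and $\iota x=(0,\Gamma^{1/2}x)$. Then

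$$W=W_0+\iota U,\qquad W_0=\mathrm E(W\mid\mathcal F)=m+\sum_j\xi_j.$$

The last sum runs over independent *units*, namely the pairs and the unpaired observations. The $\xi_j$ are centered, with $|\xi_j|\le C\sqrt\kappa$ and $\mathrm{Var}\,\xi_j\preceq CI/n$.

Index the intercept block by $0$ and the $\beta$–block by $1$, and put $M=\Gamma^{-1/2}(-S_{10}/S_{00},\ I)$. Then $\|M\|\le C$ and $M\iota=I$. By block inversion, the last $d$ rows of $H^{-1}$ equal an invertible matrix times $M$. Since $\Delta_c$ is invariant under invertible linear maps, it suffices to compare $M\hat y$, where $\hat y=\sqrt nH(\hat\theta^\lambda-\theta_*)$, with

$$\gamma=\mathcal N(Mm,MVM').$$

Note that $MVM'=\mathrm{Var}(MW_0)+I\succeq I$.

*Step 2: the score equation.* Enumerate the preliminary covariate vectors as $z_1,\dots,z_n$. Put $\zeta_i=z_i/\sqrt n$, $\eta_i=\log\rho+\theta_*'z_i$ and $\sigma(t)=1/(1+e^{-t})$. Write

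$$Q=\sum_i\dot\sigma(\eta_i)\zeta_i\zeta_i'-S=\sum_jQ_j,$$

where $Q_j$ is the centered contribution of unit $j$. Then $\|Q_j\|\le C\kappa$ and $\sum_j\mathrm EQ_j^2\preceq C\kappa I$. For a small constant $c_0$, let

$$\mathcal E=\Big\{\|Q\|\le c_0,\ \ \sum_i\zeta_i\zeta_i'\preceq2KI\Big\}\in\mathcal F.$$

By (3), $\mathrm P(\mathcal E^c)\le C\kappa$.

Let $[t]$ denote $t$ clipped to $[-c_0,c_0]$. On $\mathcal E$ define

$$\chi_i(t)=\int_0^t\{\dot\sigma(\eta_i+[x])-\dot\sigma(\eta_i)\}\,dx,\qquad N(y)=QH^{-1}y+\sum_i\zeta_i\,\chi_i(\zeta_i'H^{-1}y).$$

Off $\mathcal E$ put $N=0$. Each $\dot\chi_i$ is $1$–Lipschitz and $|\dot\chi_i(t)|\le\min(|t|,c_0)$. Hence $\|\nabla N\|\le Cc_0\le1/2$, and $\nabla N$ is $C\sqrt\kappa$–Lipschitz. So $F(y)=y+N(y)$ is a diffeomorphism with $F(0)=0$, and $F^{-1}$ is $2$–Lipschitz.

On $\mathcal E$, whenever $v=(v_0,v_1)$ satisfies $\sqrt\kappa|v|\le c_0$,

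$$n^{-1/2}\nabla l_p(\theta_*+v/\sqrt n)=W-F(Hv)-(0,\delta(v_1)).\tag{9}$$

By Talagrand's inequality, $|W|\le C\sqrt{d+\log n}$ with probability at least $1-1/n$. Suppose that this event and $\mathcal E$ both occur. Choose $C_0$ so that $|H^{-1}y|\le C_0\sqrt{d+\log n}$ on the ball $|y|\le2(|W|+1)$. The continuous map

$$y\mapsto F^{-1}\big(W-(0,\delta((H^{-1}y)_1))\big)$$

sends this ball into itself, so it has a fixed point by Brouwer's theorem. On $\mathcal E$ the function $l_p$ is strictly concave, and (9) shows that the fixed point is $\hat y$. Thus, outside an event of probability $C\kappa$,

$$|M\hat y-\Psi(U)|\le C\omega,\qquad\text{where }\Psi(x)=MF^{-1}(W_0+\iota x).\tag{10}$$

Write $\Psi(x)=MW_0+x+\psi(x)$, where $\psi(x)=-MN(F^{-1}(W_0+\iota x))$. For $c_0$ small enough, $\|\nabla\psi\|\le1/2$. The Lipschitz constant of $\nabla\Psi$ is at most $C\sqrt\kappa\le d^{-1/2}$.

*Step 3: the nonlinear term.* Let $Z$ be an independent standard normal vector. Given $\mathcal F$, a change of variables and Gaussian integration by parts show that the Kullback–Leibler divergence of $Z+\psi(Z)$ from $Z$ equals

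$$\mathrm E_Z\big\{\tfrac12|\psi|^2+\mathrm{tr}\,\nabla\psi-\log\det(I+\nabla\psi)\big\}\le\mathrm E_Z\big\{|\psi|^2+\|\nabla\psi\|_F^2\big\}.\tag{11}$$

Put $\tilde W=W_0+\iota Z$ and $y=F^{-1}(\tilde W)$. Then $|y|\le2|\tilde W|$ and $\mathrm E|\tilde W|^2\le Cd$. On $\mathcal E$, for any real numbers $t_i$,

$$\Big\|\sum_it_i\zeta_i\zeta_i'\Big\|_F^2\le\sum_it_i^2\sum_k(\zeta_i'\zeta_k)^2\le C\kappa\sum_it_i^2.$$

It follows that $\|\nabla\psi(Z)\|_F^2\le C\|Q\|_F^2+C\kappa|y|^2$, which has mean at most $Cd\kappa$.

Since $y=\tilde W-N(y)$ and $N$ is $\frac12$–Lipschitz, $|N(y)|\le2|N(\tilde W)|$. Therefore

$$|\psi(Z)|^2\le C|QH^{-1}\tilde W|^2+C\sum_i(\zeta_i'H^{-1}\tilde W)^4.$$

Conditioning on the unit that contains observation $i$ gives $\mathrm E(\zeta_i'H^{-1}\tilde W)^4\le C\,\mathrm E|\zeta_i|^4\le Cd\kappa/n$. We split $QH^{-1}\tilde W$ into three parts.

- The part $QH^{-1}(m+\iota Z)$ has second moment at most $Cd\kappa$, by independence.
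- In $\sum_{j\ne k}Q_jH^{-1}\xi_k$, terms with different unordered pairs $\{j,k\}$ are orthogonal. Its second moment is therefore at most $C\kappa\sum_k\mathrm E|\xi_k|^2\le Cd\kappa$.
- The part $\sum_jQ_jH^{-1}\xi_j$ has total variance at most $Cd\kappa^2$. Its mean in any unit direction $e$ is at most $C(\sum_j\mathrm E|Q_je|^2)^{1/2}(\sum_j\mathrm E|\xi_j|^2)^{1/2}\le C\sqrt{d\kappa}$.

So (11) has mean at most $Cd\kappa$. Pinsker's inequality gives

$$\Delta_{TV}(\Psi(Z),MW_0+Z)\le C\sqrt{d\kappa}.\tag{12}$$

*Step 4: the linear term.* For measurable $f$ with $0\le f\le1$, put $\bar f(x)=\mathrm Ef(x+Z)$. Orthogonality of the Hermite polynomials gives $\|\nabla^3\bar f\|_F\le\sqrt6$. It also bounds the fourth derivatives of $\bar f$ in unit directions by $\sqrt{24}$.

Replace the summands $\xi=M\xi_j$ of $MW_0$, one at a time, by normal vectors with the same mean and covariance. The Taylor terms of order at most two cancel, and the cubic term of the normal vector has mean zero. Let $T$ be $\nabla^3\bar f$ evaluated at the sum of the other terms, which is independent of $\xi$. Since $\mathrm E|\xi|^4\le Cd\kappa/n$ and $\mathrm{Var}\,\xi\preceq CI/n$,

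$$|\mathrm E\,T[\xi,\xi,\xi]|\le(\mathrm E|\xi|^4)^{1/2}\big(\mathrm E\|T[\xi,\cdot,\cdot]\|_F^2\big)^{1/2}\le C\sqrt{d\kappa}/n.$$

Both quartic remainders have mean at most $Cd\kappa/n$ in absolute value. Summing over the units gives

$$\Delta_{TV}(MW_0+Z,\gamma)\le C\sqrt{d\kappa}.\tag{13}$$

By Lemma 3.2, (12) and (13), we may apply Lemma 3.3 with $\tau=C\sqrt{d\kappa}$ and $s\le C\kappa\log(1/\kappa)$. Since $d\kappa\le1$,

$$d^{3/4}s\le C\sqrt{d\kappa}\,\kappa^{1/4}\log(1/\kappa)\le C\sqrt{d\kappa}.$$

Since also $\kappa\ge1/n$, we obtain

$$\Delta_c(\Psi(U),\gamma)\le C\sqrt\kappa\,\big(\sqrt d+d^{1/4}\sqrt{\log n}\big).\tag{14}$$

By (10) and Lemma 3.1, passing from $\Psi(U)$ to $M\hat y$ adds at most $C\kappa+Cd^{1/4}\omega$.

*Step 5: unbounded covariates.* Fix $R\ge1$ and let $t_R=\int_{|z|>R}|z|^2d(G_1+G_2)$. We may assume that $R^2\le n$ and that $nt_R/R^2$ is small. Replace $h$ by $h\,1\{|z|\le R\}$, and mark the resulting quantities with tildes.

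The estimator changes with probability at most $nt_R/R^2$. The matrix $V$ and the matrices in (A) and (B) change by at most $Ct_R$ in Frobenius norm, and $m$ changes by at most $C\sqrt n\,t_R/R$. So the truncated problem satisfies (A) and (B) with $2K$. Steps 1–4 apply to it, because they did not use (1).

It remains to compare the two normal laws. Write $H^{-1}=\tilde H^{-1}(\tilde HH^{-1})$, where $\|\tilde HH^{-1}-I\|_F\le Ct_R$. As in Step 1, it is enough to compare the image of $\mathcal N(\tilde m,\tilde V)$ under $\tilde M$ with the image of $\mathcal N(m,V)$ under $\tilde M\tilde HH^{-1}$. The first has covariance $\succeq I$. Their means, and their covariances in Frobenius norm, differ by at most $Cnt_R/R^2$. Their total variation distance is therefore at most $Cnt_R/R^2$. Taking the infimum over $R$ proves the theorem. ∎

### Proof of Theorem 3.2

Take independent copies $Y_j^{(1)},Y_j^{(2)}$ of $Y_j$, fair variables $b_j\in\{0,1\}$ and fair signs $\varepsilon_j$, all independent. Put

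$$a_j=b_j(Y_j^{(1)}-Y_j^{(2)})/\sqrt n,\qquad\xi_j=2Y_j^{(1)}/\sqrt n-a_j.$$

Then $\xi_j+\varepsilon_ja_j$ has the law of $2Y_j/\sqrt n$. The $a_j$ satisfy the conditions of Lemma 3.2 with $\kappa=4R^2/n$, and we may assume $d\kappa\le c$.

Let $\mathcal F$ be generated by everything except the signs, and put $U=\sum_j\varepsilon_ja_j$ and $\Psi(x)=\sum_j\xi_j+x$. The argument for (13) gives $\Delta_{TV}(\Psi(Z),\mathcal N(0,4I))\le C\sqrt{d\kappa}$. Lemma 3.3 now gives (14) with $\gamma=\mathcal N(0,4I)$, which is the assertion after rescaling. ∎

### Proof of Theorem 4.1

Let $n_{ik}$ be the count of sample $i$ at the point $k$, and put $e_{ik}=n_{ik}/\mathrm En_{ik}-1$. By Chernoff's bound, all $|e_{ik}|\le1/2$ outside an event of probability $Cd\,e^{-cn/d}\le C/n$. The model is saturated, so on the good event

$$T:=\sqrt{n/d}\,\sum_{k=1}^d\hat\beta_k^\lambda=\sqrt n\sum_{i=1}^2(-1)^{i+1}\Big\{\frac1d\sum_{k=1}^d\log(1+e_{ik})-\log(1+e_{i0})\Big\}.$$

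Expand the logarithms to second order. The linear part is $T_1=-2\sqrt n(e_{10}-e_{20})$. By the classical Berry–Esseen theorem, its distribution function is within $C/\sqrt n$ of that of $\mathcal N(0,18)$.

The quadratic part is

$$-\sqrt n\,(P_1/n_1-P_2/n_2)+\sqrt n\,(e_{10}^2-e_{20}^2),$$

where $P_i=\sum_{k=0}^d(\mathrm En_{ik})e_{ik}^2$ is Pearson's statistic. It has mean $d$ and variance $2d+O(d^2/n)$. On the good event, the cubic remainder has mean absolute value at most $C\sqrt n(d/n)^{3/2}$.

Put $\nu=3d/(2\sqrt n)$. Since $d/n\le d^{-1/3}$, it follows that

$$\mathrm E\big[\,|T-T_1+\nu|\,;\ \text{good event}\big]\le Cd^{-1/6}\nu.$$

Let $\Phi$ be the standard normal distribution function. If $\nu\le1$, then $\mathrm E\Phi(T)\le\frac12-c\nu+Cd^{-1/6}\nu$. For any centered normal variable this expectation equals $\frac12$. Since $\mathrm E\Phi(T)=\int\mathrm P(T>t)\,d\Phi(t)$, some half–space has error at least $c\nu/2$ once $d\ge d_0$.

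If $\nu>1$, Markov's inequality gives $\mathrm P(T<0)\ge\mathrm P(T_1<1/2)-Cd^{-1/6}\ge\frac12+c$ for $d\ge d_0$. This proves the theorem. ∎
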